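# How Many Labels Can a Fair Set Hold? Exact Limits of Demographic Parity for Set-Valued Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued classifier hands a list of labels to someone who then takes a decision. Equalizing the inclusion rate of each label across groups does not make this decision fair, because the list may still reveal the group. We study the constraint that does, namely independence of the whole set from the sensitive attribute, and determine what distribution-free methods can achieve with $N$ unlabeled observations per group. Near every distribution, the optimal risk is that of the best fair classifier leaking about $\log N$ nats on its input, and a single procedure attains it for all distributions. With $K$ classes, expected size $\beta$ and $N=K^a$, the minimax excess risk converges to $\beta/(4\lfloor a\rfloor)$ as $K\to\infty$, for non-integer $a$ and $\beta\le2\lfloor a\rfloor$. An excess risk $\varepsilon$ thus takes about $K^{\lceil\beta/(4\varepsilon)\rceil}$ observations, even when the class probabilities are known. For two groups, requiring parity only on average over the sample multiplies the limit by exactly the weight of the minority.

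## 1 Introduction

When a classification problem has many similar classes, a short list of candidates is often more useful than a single guess [7, 16]. Cohen, Denis and Hebiri [4] brought demographic parity (DP) into this framework. They fix the expected size $\beta$ of the list and require each of the $K$ labels to appear equally often in every group. Their post-processing methods meet both constraints up to $O(K/\sqrt N)$ with $N$ unlabeled observations, whatever the distribution. They propose set size as the quantity to trade for exact fairness.

The person who receives the list, however, reacts to combinations of labels, and label-wise parity leaves these unconstrained. The optimal classifier of [4] can even disclose the sensitive attribute completely (Example 2.2). All decisions based on the list satisfy DP if and only if the list itself has the same law in every group.

We ask how accurate a distribution-free method can be under this stronger constraint. The answer is that a fair set can carry only
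$$j=\lfloor\log N/\log K\rfloor$$
informative labels in the worst case, and that the resulting minimax excess risk is asymptotically $\beta/(4j)$ for $\beta\le2j$. Multiplying the size budget by a constant does not change this limit.

### 1.1 Related Work

For single-label outputs, optimal post-processing under DP is studied in [6, 21], and general constraints are treated in [2]. Viewing each set as a class leads to a problem with $2^K$ classes, and does not tell which part of that complexity is real. The effect of prediction sets on the fairness of later decisions is examined in [5, 12]. In regression, exact parity on average over the calibration sample is obtained in [3].

Fairness for every later decision is the aim of fair representation learning [13]. The closest results there concern the certification of a given encoder. Gitiaux and Rangwala [8] relate it to the $\chi^2$ mutual information between input and output, and Jovanović et al. [10] certify encoders with finitely many values. The idea that finite-sample fairness calls for limited information comes from these works. Our lower bound concerns the risk of every learning procedure near every distribution, and it is matched by an upper bound.

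Several of our tools have known origins. Moment matching with Chebyshev polynomials comes from support-size estimation [19, 20]. Replacing a distribution by a random discrete one is a standard route to distribution-free impossibility results [1, 14]. The link between information and the number of inputs needed to reproduce an output law is channel resolvability [9]. Exact calibration by an optimal assignment that includes the test point is developed by Ndiaye [15].

### 1.2 Main contributions

**i)** We give a procedure whose unfairness bound does not depend on $K$, and which competes with every fair classifier of bounded leakage (Theorems 3.1 and 3.2).

**ii)** We prove a matching lower bound around every distribution. Up to a factor of order $(\beta+1)\log K\log N$ in the sample size, no distribution-free method does better (Theorem 3.3 and Corollary 3.4).

**iii)** We compute the limit of the minimax excess risk, including its constant and its dependence on an enlarged size budget (Theorem 3.5).

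**iv)** We prove the corresponding results when parity is required only on average over the sample (Theorems 4.1 and 4.2).

### 1.3 Paper Outline

Section 2 defines the problem and the relevant oracle. Section 3 contains the procedure and the main theorems. Section 4 treats fairness on average, and Section 5 lists the cases left open. All proofs are in the appendix.

## 2 General Framework

### 2.1 Statistical setting

Let $(X,S,Y)\in\mathcal X\times[m]\times[K]$, where $m,K\ge2$ and $\mathcal X$ is an infinite standard Borel space. The group weights $\pi_s=\mathbb P(S=s)$ are known and satisfy $\pi_1\ge\dots\ge\pi_m>0$. A distribution is then a pair $P=(\mu,p)$, where $\mu_s$ is the law of $X$ given $S=s$ and $p_k(x,s)=\mathbb P(Y=k\mid X=x,S=s)$. We write $p(A|x,s)=\sum_{k\in A}p_k(x,s)$. The norm $\|\cdot\|$ of a signed measure is the total mass of its absolute value.

A classifier is a Markov kernel $\Gamma(A|x,s)$ with outputs $A\subset[K]$. For a measure $\omega$ on $\mathcal X$, let $\omega\Gamma_s(A)=\int\Gamma(A|x,s)\,\omega(dx)$. The output law is $\nu_s=\mu_s\Gamma_s$ in group $s$ and $\nu=\sum_s\pi_s\nu_s$ overall. With $A$ drawn from $\Gamma(\cdot|X,S)$, the risk, size and unfairness are
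$$R_P(\Gamma)=\mathbb P(Y\notin A),\qquad\mathcal T_P(\Gamma)=\mathbb E|A|,\qquad\mathcal U_P(\Gamma)=\tfrac12\max_{s,s'}\|\nu_s-\nu_{s'}\|.$$
Thus $\mathcal U_P(\Gamma)$ is the largest DP violation of a binary decision based on the predicted set.

**Definition 2.1 (Set-level parity).** A classifier is *fair* for $P$ if $\mathcal U_P(\Gamma)=0$. For $\beta>0$, the infimum of the risk over fair classifiers of size at most $\beta$ is denoted by $R^*(P,\beta)$.

**Example 2.2.** Let $K=4$, $m=2$ and $X=(B,V)$, with $V$ uniform on $[0,1/8]$ and independent of $(B,S)$. The set $B$ is uniform on $\{\{1,2\},\{3,4\}\}$ in group 1 and on $\{\{1,3\},\{2,4\}\}$ in group 2. Put $p_k=1/2-V$ for $k\in B$ and $p_k=V$ otherwise. The best classifier of size 2 outputs $B$. Each label appears with probability $1/2$ in both groups, so this is also the oracle of [4]. Yet its output determines $S$.

The data $\mathcal D_N=(X_{s,i})_{s\le m,\,i\le N}$ consist of independent draws $X_{s,i}\sim\mu_s$. A *procedure* maps $\mathcal D_N$ and a score function $\widehat p$ to a classifier $\widehat\Gamma$, possibly at random. The scores take values in the probability simplex. They are fitted on independent data and treated as fixed. Except in Theorems 3.1 and 3.2, we give the procedure the true scores $\widehat p=p$.

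**Definition 2.3 (Validity).** A procedure is $(\beta,\tau)$-*valid* if, for every $P$,
$$\mathbb E_P\,\mathcal T_P(\widehat\Gamma)\le\beta\qquad\text{and}\qquad\mathbb E_P\,\mathcal U_P(\widehat\Gamma)\le\tau.$$

Local optimality will refer to the contamination neighborhoods
$$\mathcal N_\varepsilon(P)=\{(\mu',p):\ \mu'_s\ge(1-\varepsilon)\mu_s\text{ for all }s\},\qquad0<\varepsilon\le1/2.$$

### 2.2 Optimal Predictor

The oracle that can be reached from a finite sample obeys one more constraint. For $L\ge1$, call $\Gamma$ *$L$-bounded* if
$$\Gamma(A|x,s)\le L\,\nu(A)\qquad\text{for all }A,s\text{ and }\mu_s\text{-almost all }x.$$
This bounds the pointwise maximal leakage [17] by $\log L$, and is a capacity constraint in the sense of [11]. For a deterministic classifier, it says that every set in use is shown to at least a fraction $1/L$ of the population. Define
$$R^*_L(P,\beta)=\inf\{R_P(\Gamma):\ \Gamma\text{ is fair and }L\text{-bounded},\ \mathcal T_P(\Gamma)\le\beta\},\qquad R^*_\infty=R^*.$$

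The cost of the new constraint involves, for an integer $j\ge1$, the function
$$\Psi_j(\beta)=\begin{cases}\beta/(4j)&\text{if }\beta\le2j,\\1-j/\beta&\text{if }\beta\ge2j.\end{cases}$$
It is concave and nondecreasing, and it majorizes $(1-j/\beta)_+$. Let $p_{(1)}\ge\dots\ge p_{(K)}$ be the ordered coordinates of $p(X,S)$. The top-$j$ classifier has risk $R_{\mathrm{top}\text{-}j}(P)=1-\mathbb E\sum_{i\le j}p_{(i)}$.

**Proposition 2.4.** *Let $L\ge1$ and $1\le j\le K$.*

*(i) For every $P$, we have $R^*_{2L}(P,\beta)\le R^*(P,\beta)+\Psi_j(\beta)+2(K+1)^j/L$.*

*(ii) Suppose that $p(X,s)$ has exchangeable coordinates in each group. Then, for all $t>0$ and integers $1\le r<K$,*
$$R^*_L(P,\beta)\ge R_{\mathrm{top}\text{-}j}(P)-\beta/t-t\,\mathbb Ep_{(r+1)}-L(tr/K)^{j+1}.$$

*(iii) If $Q\in\mathcal N_\varepsilon(P)$ and $1/\varepsilon\le L\le\infty$, then $R^*_{2L}(Q,\beta)\le R^*_L(P,\beta)+\varepsilon$.*

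A bounded classifier can be imitated with few sets. A *menu* is a sequence $\mathbf A=(A_1,\dots,A_M)$ of subsets of $[K]$, with repetitions allowed, such that $\sum_i|A_i|\le M\beta$.

**Proposition 2.5.** *Let $\Gamma$ be fair, $L$-bounded and of size at most $\beta$. For each $M\ge1$, there are a menu and a randomized function $I$ of $(X,S)$ such that $I$ is uniform on $[M]$ in each group and*
$$\mathbb P(Y\notin A_I)\le R_P(\Gamma)+2\sqrt{L/M}.$$

## 3 Data-Driven Procedure

### 3.1 Procedure

The procedure first selects a menu. It then sets a price on each entry in each group, so that all entries are chosen equally often.

Fix $2\le M\le N/2$. Let $\ell=\lfloor N/(2M)\rfloor$ and $N_0=\ell M$, so that $N/4\le N_0\le N/2$. An assignment $\sigma:[N_0]\to[M]$ is *balanced* if it takes each value $\ell$ times.

**Algorithm 1.**

*Step 1: select the menu.* With the first $N_0$ points of each group, choose a menu $\widehat{\mathbf A}$ maximizing
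$$\widehat V(\mathbf A)=\sum_s\pi_s\max_{\sigma\text{ balanced}}\frac1{N_0}\sum_{l=1}^{N_0}\widehat p(A_{\sigma(l)}|X_{s,l},s).$$

*Step 2: compute the prices.* The utility vector of a point $(x,s)$ has coordinates $\widehat p(\widehat A_i|x,s)+\zeta_i$, $i\in[M]$. The $\zeta_i$ are independent, uniform on $[0,1/N]$, and drawn afresh for each point. Let $U_1,\dots,U_{N_0-1}$ be the utility vectors of the next $N_0-1$ points of group $s$, and take
$$\widehat g_s\in\arg\min_{g\in\mathbb R^M}\ \frac1{N_0-1}\sum_{l=1}^{N_0-1}\max_i(U_{l,i}-g_i)+\frac1M\sum_{i=1}^Mg_i.\tag{1}$$

*Step 3: predict.* For a new point of group $s$ with utility vector $U$, output $\widehat A_I$, where $I=\arg\max_i(U_i-\widehat g_{s,i})$.

Problem (1) is a linear program. Step 1 is combinatorial, but Theorem 3.1 holds for any menu chosen from the first subsample.

### 3.2 Rates of Convergence

**Theorem 3.1 (Fairness and size).** *For every $P$ and $\widehat p$, Algorithm 1 satisfies*
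$$\mathbb E\,\mathcal T_P(\widehat\Gamma)\le\beta,\qquad\mathbb E\,\mathcal U_P(\widehat\Gamma)\le2\sqrt{mM/N},\qquad\mathcal U_P(\mathbb E\widehat\Gamma)=0.$$

**Theorem 3.2 (Risk).** *Let $d=(\beta+1)\log(K+1)$. For every $P$, $\widehat p$ and $L\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,R_P(\widehat\Gamma)\le R^*_L(P,\beta)+2\sqrt{L/M}+3\sqrt{dM/N}+\mathbb E\|\widehat p(X,S)-p(X,S)\|_1.$$

So Algorithm 1 reaches the $L$-bounded oracle for $L$ of order $N/d$. The next theorem shows that no valid procedure goes beyond the order $N\log N$. Put
$$L_N=\lceil648\,N\log(2N)/\varepsilon\rceil.$$

**Theorem 3.3 (Lower bound at every distribution).** *There is $N_*$, depending only on $m$ and $\varepsilon$, with the following property. For all $N\ge N_*$, all $K,\beta,\tau,P$, and every $(\beta,\tau)$-valid procedure,*
$$\sup_{Q\in\mathcal N_\varepsilon(P)}\mathbb E_QR_Q(\widehat\Gamma)\ \ge\ R^*_{2L_N}(P,\beta)-5\tau-7\varepsilon.$$

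The procedure in this theorem may be designed with full knowledge of $P$, whereas Algorithm 1 knows nothing about $\mu$.

**Corollary 3.4 (Local optimality).** *Let $N\ge N_*$. With $O((d+m)\varepsilon^{-5}N\log N)$ observations per group and a suitable $M$, Algorithm 1 is $(\beta,\varepsilon)$-valid. For every $P$, its worst expected risk over $\mathcal N_\varepsilon(P)$ exceeds that of any $(\beta,\tau)$-valid procedure using $N$ observations by at most $5\tau+10\varepsilon$.*

We now compute the global minimax risk. To measure what larger sets can buy, we let the procedure use $w$ times the size budget of the oracle:
$$\mathcal E(K,N,w)=\inf_{\widehat\Gamma\ (w\beta,\tau)\text{-valid}}\ \sup_P\ \big[\mathbb E_PR_P(\widehat\Gamma)-R^*(P,\beta)\big].$$

**Theorem 3.5 (Exact minimax excess risk).** *Fix $m$, $\pi$, an integer $j\ge1$ and $a\in(j,j+1)$. Fix $\beta$ such that $\beta\le2j$ or $\beta$ is an integer. Let $K\to\infty$ and $\tau\to0$ with $\tau=K^{-o(1)}$. Let $w$ be a positive integer with $w\le K^{1-c}$ for some fixed $c>0$. If $N=(K/w)^{a+o(1)}$, then*
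$$\mathcal E(K,N,w)\longrightarrow\Psi_j(\beta).$$

**Sample complexity.** Take $w=1$, $\beta\ge1$ and $\varepsilon\le1/6$, with $\beta/(4\varepsilon)$ not an integer. Since $\mathcal E$ is nonincreasing in $N$, the least sample size giving excess risk $\varepsilon$ is
$$N=K^{\lceil\beta/(4\varepsilon)\rceil+o(1)}.$$
For sets of average size two and an excess risk of $0.12$, this is $K^{5+o(1)}$.

**The value of larger sets.** A factor $w=K^{o(1)}$ in the size budget leaves the limit unchanged. For larger $w$, the proof shows that it is minimax optimal simply to merge the labels into packs of $w$.

**The hard distributions.** The lower bound is attained near a distribution under which $S$ is independent of $(X,Y)$. There the oracle pays nothing for fairness, and the loss comes from having to guarantee it.

The barrier also applies to every distribution with exchangeable scores. Let $1\le\beta\le K^{o(1)}$ and $N_*\le N\le K^a$ with $a<j+1$. Apply Proposition 2.4(ii) with $t=\beta\log K$ and $r=\lceil t\log K\rceil$, and use $p_{(r+1)}\le1/r$. Theorem 3.3 then gives
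$$\sup_{Q\in\mathcal N_\varepsilon(P)}\mathbb E_QR_Q(\widehat\Gamma)\ge R_{\mathrm{top}\text{-}j}(P)-5\tau-7\varepsilon-o(1).$$
This is the sense in which a fair set holds only $j$ informative labels.

## 4 A transductive procedure: fairness on average

Conformal methods usually give guarantees averaged over the calibration sample. Accordingly, call a procedure $(\beta,\tau)$-*valid on average* if $\mathbb E_P\mathcal T_P(\widehat\Gamma)\le\beta$ and $\mathcal U_P(\mathbb E_P\widehat\Gamma)\le\tau$ for every $P$. This is weaker than Definition 2.3, since the classifier obtained from a particular sample may be unfair.

### 4.1 Description of the procedure

Let $P_N=(\widehat\mu,p)$, where $\widehat\mu_s$ is the empirical measure of group $s$. Given a new point $(x,s)$, replace $X_{s,1}$ by $x$. Compute an optimal fair classifier of size at most $\beta$ for the resulting empirical distribution, by a rule that depends only on the empirical measures. Apply this classifier to $(x,s)$.

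A fair classifier for $P_N$ amounts to a joint law of $(A,I_1,\dots,I_m)$ in which each index $I_s$ is uniform on $[N]$. Given the indices and $|A|$, the best set consists of the largest coordinates of $\sum_s\pi_sp(X_{s,I_s},s)$. The computation is therefore a linear program with $(K+1)N^m$ variables.

### 4.2 Statistical properties

Write $\overline R_N(P,\beta)=\mathbb E\,R^*(P_N,\beta)$.

**Theorem 4.1 (Local optimality).** *The transductive procedure is $(\beta,0)$-valid on average and has expected risk $\overline R_N(P,\beta)$. Conversely, for $N\ge N_*(m,\varepsilon)$, every $P$ and every procedure that is $(\beta,\tau)$-valid on average,*
$$\sup_{Q\in\mathcal N_\varepsilon(P)}\mathbb E_QR_Q(\widehat\Gamma)\ge\overline R_{L_N}(P,\beta)-\tau-\varepsilon.$$

Define $\mathcal E^{\rm av}(K,N)$ as $\mathcal E(K,N,1)$, with validity on average in place of validity.

**Theorem 4.2 (Exact minimax excess risk).** *Fix $m,\pi,j,a,\beta$ as in Theorem 3.5. Let $K\to\infty$, $N=K^{a+o(1)}$ and $\tau\to0$, with $\tau=0$ allowed. Then $\limsup\mathcal E^{\rm av}(K,N)\le(1-\pi_1)\Psi_j(\beta)$. If $\pi_1\ge1/2$ or $a<j+1/(m-1)$, then*
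$$\mathcal E^{\rm av}(K,N)\longrightarrow(1-\pi_1)\,\Psi_j(\beta).$$

The additional condition always holds for two groups. The proof explains the factor $1-\pi_1$: the largest group can keep its oracle sets, while everyone else borrows a set from that group sharing $j$ labels with their own. For equal weights and $\beta\ge2j$, the limit is $(1-1/m)(1-j/\beta)$, which has the form of the generalized Singleton bound for list decoding [18].

## 5 Conclusion

Making a prediction set fair for every later decision has a statistical cost that label-wise parity does not show. We have characterized this cost near every distribution, and computed it exactly in the worst case.

The exact limits leave out integer exponents $a$ and non-integer sizes $\beta>2j$. Theorem 4.2 gives only an upper bound when $\pi_1<1/2$ and $a\ge j+1/(m-1)$. We also do not know whether the guarantee of Theorem 3.2 can be reached in polynomial time.

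# Appendix

Appendix A collects three lemmas. Appendices B, C and D prove the results of Sections 2, 3 and 4. *Coverage* means one minus the risk, and $\Gamma^\emptyset$ is the classifier that always outputs $\emptyset$.

## A Technical Results

Fix $P$. For a classifier $\Gamma$ and $L\ge1$, define
$$h_s(A|x)=\Gamma(A|x,s)\mathbf 1\{\Gamma(A|x,s)>L\nu(A)\},$$
$$\Phi_L(\Gamma)=\sum_s\pi_s\Big[\tfrac12\|\nu_s-\nu\|+\sum_A\int h_s(A|x)\,\mu_s(dx)\Big]\in[0,2].$$

**Lemma A.1 (Repair).** *There is a fair $2L$-bounded classifier $\Gamma'$ with output law $\nu$ and $R_P(\Gamma')\le R_P(\Gamma)+\Phi_L(\Gamma)+1/L$. There is also a fair classifier with output law $\nu$ and risk at most $R_P(\Gamma)+\mathcal U_P(\Gamma)$.*

*Proof.* Reading the ratio as 1 when $\nu_s(A)=0$, put
$$\gamma_s(A|x)=(1-1/L)\,\big(\Gamma(A|x,s)-h_s(A|x)\big)\min\{1,\nu(A)/\nu_s(A)\}.$$
Then $\gamma_s\le\min\{\Gamma,L\nu\}$. Consider the residuals
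$$e_s(x)=1-\sum_A\gamma_s(A|x)\in[0,1],\qquad f_s(A)=\nu(A)-\int\gamma_s(A|x)\,\mu_s(dx)\in[0,\nu(A)].$$
They have a common mass $z_s=\int e_s\,d\mu_s=\sum_Af_s(A)$. Moreover $z_s\ge1/L$ and $\sum_s\pi_sz_s\le\Phi_L(\Gamma)+1/L$.

The kernel $\Gamma'(A|x,s)=\gamma_s(A|x)+e_s(x)f_s(A)/z_s$ has output law $\nu$ in every group, and is at most $2L\nu(A)$. It shares the part $\gamma_s$ with $\Gamma$, so it loses at most $z_s$ in coverage in group $s$.

For the second claim, replace $h_s$ and $1/L$ by zero. Then $z_s=\frac12\|\nu_s-\nu\|\le\mathcal U_P(\Gamma)$, and no correction is needed when $z_s=0$. ∎

**Lemma A.2 (Calibration).** *Let $U_1,\dots,U_{N_0}$ be i.i.d. bounded vectors with a density on $\mathbb R^M$, and let $g$ solve (1). Put $I=\arg\max_i(U_{N_0,i}-g_i)$ and $q_i=\mathbb P(I=i\mid U_1,\dots,U_{N_0-1})$. Then*
$$\mathbb Eq_i=\frac1M,\qquad\operatorname{Var}q_i\le\frac1{MN_0},\qquad\mathbb EU_{N_0,I}=\mathbb E\max_{\sigma\text{ balanced}}\frac1{N_0}\sum_lU_{l,\sigma(l)}.$$

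*Proof.* The objective in (1) is convex, piecewise linear and bounded below, so it has a minimizer. For $l<N_0$, let $G_l$ be the set of maximizers of $i\mapsto U_{l,i}-g_i$.

For nonempty $J\subset[M]$, the directional derivative of the objective along $\mathbf 1_J$ is nonnegative. This gives
$$\#\{l:G_l\subset J\}\le(N_0-1)|J|/M<\ell|J|.$$
Fix $i$. By Hall's theorem, each of the first $N_0-1$ points can be assigned to an element of its set $G_l$, in such a way that entry $i$ receives $\ell-1$ points and every other entry receives $\ell$.

If $I=i$, extend this assignment by sending point $N_0$ to $i$. The result is balanced and maximizes $\sum_l(U_{l,\sigma(l)}-g_{\sigma(l)})$ term by term. It therefore maximizes $\sum_lU_{l,\sigma(l)}$ among balanced assignments. This maximizer is almost surely unique, so it is equivariant under permutations of the points. Exchangeability gives the first and third identities.

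Now add an independent copy $U_{N_0+1}$, keeping the same $g$. Suppose that both new points choose $i$, an event of probability $\mathbb Eq_i^2$. The same argument shows that both are sent to $i$ by the optimal assignment of $N_0+1$ points with load $\ell+1$ at $i$ and $\ell$ elsewhere. By exchangeability,
$$\operatorname{Var}q_i\le\frac{(\ell+1)\ell}{(N_0+1)N_0}-\frac1{M^2}=\frac{M-1}{M^2(N_0+1)}.\qquad∎$$

**Lemma A.3 (Moment matching).** *Let $n\ge3$, $0<\alpha<1$, $\Lambda=\log n$ and $\lambda_0=\alpha/(81\Lambda)$. There are finitely supported probability measures $\eta_0$ on $[0,\Lambda]$ and $\eta_1$ on $[\lambda_0,\Lambda]$ such that $\eta_0(\{0\})\ge1-\alpha$ and*
$$\sum_{k\ge0}\Big|\int e^{-\lambda}\frac{\lambda^k}{k!}\,(\eta_0-\eta_1)(d\lambda)\Big|\le n^{-3}.\tag{2}$$

*Proof.* Let $D=\lceil8\Lambda\rceil\le9\Lambda$, and let $T_D$ be the Chebyshev polynomial of degree $D$. The polynomial
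$$T(\lambda)=T_D\Big(\frac{\Lambda+\lambda_0-2\lambda}{\Lambda-\lambda_0}\Big)$$
equals $(-1)^i$ at points $\lambda_0<\lambda_1<\dots<\lambda_D=\Lambda$. Lagrange interpolation gives $f(0)=\sum_ic_if(\lambda_i)$ for all polynomials of degree at most $D$, where $c_i=\prod_{k\ne i}\lambda_k/(\lambda_k-\lambda_i)$ has sign $(-1)^i$. Hence $\sum_ic_i=1$ and $\sum_i|c_i|=T(0)=\cosh(D\phi)$, where $\tanh^2(\phi/2)=\lambda_0/\Lambda$.

With $W=\cosh^2(D\phi/2)$, set
$$\eta_1=\frac1W\sum_{i\text{ even}}c_i\delta_{\lambda_i},\qquad\eta_0=\frac1W\Big(\delta_0+\sum_{i\text{ odd}}|c_i|\delta_{\lambda_i}\Big).$$
These are probability measures with the same moments up to order $D$. Since $\tanh$ is subadditive on $[0,\infty)$,
$$\eta_0(\{0\})=1-\tanh^2(D\phi/2)\ge1-D^2\lambda_0/\Lambda\ge1-\alpha.$$
Expanding $e^{-\lambda}$ in series bounds the sum in (2) by $\sum_{t>D}(2\Lambda)^t/t!\le4^{-D}e^{8\Lambda}\le n^{-3}$. ∎

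## B Proofs of Section 2

**Proof of Proposition 2.4.**

(i) Let $\Gamma$ be fair, of size at most $\beta$. Replace its output $A$ by a uniformly chosen subset $B$ of size $\min\{j,|A|\}$. The new classifier is fair and its size is no larger. By fairness and Jensen's inequality, in each group
$$\mathbb E\big[p(A|X,s)-p(B|X,s)\,\big|\,S=s\big]\le\sum_{|A|>j}\nu(A)\big(1-j/|A|\big)\le\Psi_j(\beta).\tag{3}$$
The new classifier uses at most $(K+1)^j$ sets. Only those of probability less than $1/L$ contribute to $\Phi_L$, so $\Phi_L\le(K+1)^j/L$. Lemma A.1 concludes.

(ii) Let $\Gamma$ be $L$-bounded, of size at most $\beta$. Let $H$ consist of the $r$ labels with the largest scores, with ties broken uniformly at random. By exchangeability, $H$ is a uniform $r$-subset. A fixed set of size at most $t$ thus meets $H$ in more than $j$ labels with probability at most $(tr/K)^{j+1}$.

The joint law of $(A,H)$ is at most $L$ times the product of its marginals. Hence
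$$\mathbb P\big(|A|>t\text{ or }|A\cap H|>j\big)\le\beta/t+L(tr/K)^{j+1}.$$
Outside this event, $p(A|X,S)\le\sum_{i\le j}p_{(i)}+t\,p_{(r+1)}$.

(iii) Let $\Gamma$ be feasible for $R^*_L(P,\beta)$, let $Q=(\mu',p)$, and put $f_s=(1-\varepsilon)\,d\mu_s/d\mu'_s\in[0,1]$. At $(x,s)$, use $\Gamma$ with probability $f_s(x)$ and output $\emptyset$ otherwise. Under $Q$, every group has output law $\nu'=(1-\varepsilon)\nu+\varepsilon\delta_\emptyset$, and the risk is at most $R_P(\Gamma)+\varepsilon$. For finite $L$, the kernel is at most $L\nu+\delta_\emptyset\le2L\nu'$. ∎

**Proof of Proposition 2.5.** Order the sets by increasing size, and let $F:(0,1)\to2^{[K]}$ be the corresponding quantile function of $\nu$. Draw $A_i=F(V_i)$, with independent $V_i$ uniform on $((i-1)/M,i/M)$. The laws of the $A_i$ average to $\nu$. Put
$$\rho_i(x,s)=\frac{\Gamma(A_i|x,s)}{\nu(A_i)},\qquad\bar\rho=\frac1M\sum_i\rho_i,\qquad\gamma_i=\frac{\rho_i}{M\max\{1,\bar\rho\}}.$$
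For almost every $(x,s)$, the variable $\bar\rho$ has mean 1 and variance at most $L/M$. Therefore $\mathbb E(\bar\rho-1)_+\le\frac12\sqrt{L/M}$.

We have $\sum_i\gamma_i\le1$, and fairness gives $\int\gamma_i(x,s)\,\mu_s(dx)\le1/M$. Adding the normalized product of the residuals, as in Lemma A.1, completes $(\gamma_i)$ to a kernel whose output $I$ is uniform in each group.

Since $\sum_i(\rho_i/M-\gamma_i)=(\bar\rho-1)_+$, the risk of $A_I$, averaged over the $V_i$, is at most $R_P(\Gamma)+\frac12\sqrt{L/M}$. Fix a realization that satisfies this bound.

Finally, replace $A_M$ by $\emptyset$, which costs at most $1/M$. For $i<M$ we have $|A_i|\le M\int_{i/M}^{(i+1)/M}|F(v)|\,dv$. The sizes now sum to at most $M\beta$. ∎

## C Proofs of Section 3

### C.1 Upper bounds

**Proof of Theorem 3.1.** Condition on the menu, and let $q_s$ be the law of $I$ in group $s$ given the prices. By Lemma A.2, $\mathbb Eq_s$ is the uniform law $u$ on $[M]$. This proves the first and third claims. For the second, $\mathcal U_P(\widehat\Gamma)\le\max_s\|q_s-u\|$, and the Cauchy–Schwarz inequality gives
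$$\mathbb E\max_s\|q_s-u\|\le\Big(M\sum_{s,i}\operatorname{Var}q_{s,i}\Big)^{1/2}\le\sqrt{mM/N_0}.\qquad∎$$

**Proof of Theorem 3.2.** Let $v(\mathbf A)=\mathbb E\widehat V(\mathbf A)$ and $\Delta=\mathbb E\|\widehat p(X,S)-p(X,S)\|_1$. Computing a coverage with $\widehat p$ instead of $p$ changes it by at most $\Delta/2$. The third identity of Lemma A.2 therefore gives
$$1-\mathbb ER_P(\widehat\Gamma)\ge\mathbb Ev(\widehat{\mathbf A})-1/N-\Delta/2.\tag{4}$$

A menu can be encoded by listing its sets, ending each with a separator, and padding with separators to length $\lfloor M(\beta+1)\rfloor$. So there are at most $e^{dM}$ menus. Changing one point of group $s$ changes $\widehat V(\mathbf A)$ by at most $\pi_s/N_0$. By the bounded differences inequality, $\widehat V(\mathbf A)-v(\mathbf A)$ is sub-Gaussian with variance proxy $1/(4N_0)$. It follows that
$$\mathbb Ev(\widehat{\mathbf A})\ge\max v-\mathbb E\max(\widehat V-v)\ge\max v-\sqrt{dM/(2N_0)}.\tag{5}$$

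Take any $\Gamma$ feasible for $R^*_L(P,\beta)$, with the menu and index $I$ of Proposition 2.5. Draw $I$ independently for the $N_0$ points of a group. The loads $N_i$ are binomial with mean $\ell$. The assignment becomes balanced after moving $\sum_i(N_i-\ell)_+$ points, and this number has mean at most $\frac12\sqrt{MN_0}$. Thus
$$\max v\ge1-R_P(\Gamma)-2\sqrt{L/M}-\tfrac12\sqrt{M/N_0}-\Delta/2.\tag{6}$$
Combine (4)–(6), using $N_0\ge N/4$, $M\ge2$ and $d\ge1$. ∎

### C.2 Two indistinguishable priors

Fix $P=(\mu,p)$. Apply Lemma A.3 with $n=2N$ and $\alpha=\varepsilon/2$, and write $L=L_N\ge2n/\lambda_0$. In C.2, C.3 and the proof of Theorem 4.1, the terms $o(1)$ are bounded by quantities that depend only on $(m,\varepsilon,N)$ and vanish as $N\to\infty$.

For $b\in\{0,1\}$, we define an experiment $\mathbf P_b$, with expectation $\mathbf E_b$. Independently for each $s$, draw a Poisson process $\Pi_s$ on $\mathcal X\times(0,\Lambda]$ with the finite intensity $n\,\mu_s(dx)\,\eta_b(d\lambda)/\lambda$. Set
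$$\xi_s=\eta_b(\{0\})\,\mu_s+\frac1n\sum_{(x,\lambda)\in\Pi_s}\lambda\,\delta_x,\qquad\bar\xi_s=\frac{\xi_s}{\|\xi_s\|},\qquad Q=(\bar\xi,p),$$
with $\bar\xi_s=\mu_s$ if $\xi_s=0$.

Each $(x,\lambda)\in\Pi_s$ then produces an independent $\mathrm{Poisson}(\lambda)$ number of copies of $x$. Add to these copies an independent Poisson process of intensity $n\,\eta_b(\{0\})\mu_s$, and call the resulting multiset $Z_s$. Given $\xi_s$, it is a Poisson process of intensity $n\xi_s$. We use three properties.

**(P1)** The mass $\|\xi_s\|$ has mean 1 and variance at most $\Lambda/n$. Since $(1-\alpha)/(1+\alpha)\ge1-\varepsilon$, Chebyshev's inequality gives $\mathbf P_0(Q\in\mathcal N_\varepsilon(P))=1-o(1)$.

**(P2)** The laws of $Z=(Z_s)_s$ under $\mathbf P_0$ and $\mathbf P_1$ are within total variation distance $m/n^2$. To see this, count each added point as a location producing one copy. By the marking theorem, the locations producing exactly $k$ copies form, for $k\ge1$, independent Poisson processes of intensities
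$$\Big(n\int e^{-\lambda}\frac{\lambda^{k-1}}{k!}\,\eta_b(d\lambda)\Big)\mu_s.$$
By (2), the differences between these intensities for $b=0$ and $b=1$ have total norm at most $n^{-2}$. The processes can thus be coupled to agree with probability at least $1-n^{-2}$.

**(P3)** The number of points of $Z_s$ has mean $2N$ and variance at most $n(1+\Lambda)$. So, with probability $1-o(1)$, every $Z_s$ has more than $N$ points. Given $\xi$ and these numbers, the points listed in random order are independent, with laws $\bar\xi_s$.

### C.3 Proof of Theorem 3.3

If every $Z_s$ has more than $N$ points, let $\widetilde\Gamma$ be the output of the procedure on the first $N$ points of each, in random order. Otherwise let $\widetilde\Gamma=\Gamma^\emptyset$. The laws $\nu_s=\mu_s\widetilde\Gamma_s$ and $\nu$, and the functional $\Phi_L$, are always computed under the fixed distribution $P$.

*Step 1: fairness must hold on the unseen atoms.* Work under $\mathbf P_1$. Let $\xi_s^\circ$ be the part of $\xi_s$ that comes from points of $\Pi_s$ producing no copy. By the marking theorem, the $\xi^\circ_s$ are independent of one another and of $\widetilde\Gamma$. Their means are $c_0\mu_s$, where (2) gives
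$$c_0=\int e^{-\lambda}\,\eta_1(d\lambda)\ge1-\alpha-n^{-3}.$$
Put $\omega_s=\xi_s^\circ/c_0$. This measure has mean $\mu_s$. It is a finite sum of point masses, each of weight at least $\lambda_0/n\ge2/L$. Comparing $\bar\xi_s$, $\xi_s$, $\xi_s^\circ$ and $\omega_s$ in turn yields
$$\mathbf E_1\|\bar\xi_s-\omega_s\|\le\mathbf E_1\big|1-\|\xi_s\|\big|+2(1-c_0)\le\varepsilon+o(1).$$
Validity under each realization of $Q$, together with (P3), gives $\mathbf E_1\|\bar\xi_s\widetilde\Gamma_s-\bar\xi_{s'}\widetilde\Gamma_{s'}\|\le2\tau$. Markov kernels contract the norm, so
$$\mathbf E_1\|\omega_s\widetilde\Gamma_s-\omega_{s'}\widetilde\Gamma_{s'}\|\le\kappa:=2\tau+2\varepsilon+o(1).$$
For $s'\ne s$, integrate out $\omega_{s'}$ and then $\omega_s$. By independence and Jensen's inequality,
$$\mathbf E_1\|\omega_s\widetilde\Gamma_s-\nu_{s'}\|\le\kappa,\qquad\mathbf E_1\|\nu_s-\nu_{s'}\|\le\kappa.$$
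Since $m\ge2$, convexity and the triangle inequality give, for every $s$,
$$\mathbf E_1\|\nu_s-\nu\|\le\kappa,\qquad\mathbf E_1\|\omega_s\widetilde\Gamma_s-\nu\|\le2\kappa.\tag{7}$$

*Step 2: this forces bounded leakage.* Let $H_s(A)=\int h_s(A|x)\,\omega_s(dx)$, where $h_s$ is built from $\widetilde\Gamma$. If $H_s(A)>0$, then one atom of weight at least $2/L$ has $h_s(A|x)>L\nu(A)$, and so $H_s(A)\ge2\nu(A)$. Hence, for every $A$,
$$H_s(A)\le2\big(H_s(A)-\nu(A)\big)_+\le2\big(\omega_s\widetilde\Gamma_s(A)-\nu(A)\big)_+.$$
Summing over $A$ gives
$$\sum_AH_s(A)\le\|\omega_s\widetilde\Gamma_s-\nu\|+\|\omega_s\|-1.$$
Take expectations. As $\omega_s$ is independent of $\widetilde\Gamma$ and has mean $\mu_s$, (7) yields $\mathbf E_1\sum_A\int h_s(A|x)\,\mu_s(dx)\le2\kappa$. Therefore
$$\mathbf E_1\Phi_L(\widetilde\Gamma)\le\tfrac52\kappa=5\tau+5\varepsilon+o(1).$$

*Step 3: transfer to the neighborhood of $P$.* The variable $\Phi_L(\widetilde\Gamma)\in[0,2]$ is the same randomized function of $Z$ in both experiments. By (P2), the last bound also holds under $\mathbf P_0$. By (P1) and (P3), there is then a fixed $Q\in\mathcal N_\varepsilon(P)$ such that
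$$\mathbb E_Q\Phi_L(\widehat\Gamma)\le5\tau+5\varepsilon+o(1).$$
Let $\widehat\Gamma'$ be the repair of $\widehat\Gamma$ under $P$ given by Lemma A.1, and set
$$\overline\Gamma=(1-\varepsilon)\,\mathbb E_Q\widehat\Gamma'+\varepsilon\,\Gamma^\emptyset.$$
Fairness and $2L$-boundedness under $P$ are linear constraints, so $\overline\Gamma$ satisfies both. Since $Q\in\mathcal N_\varepsilon(P)$, every classifier has $(1-\varepsilon)\mathcal T_P\le\mathcal T_Q$ and $(1-\varepsilon)R_P\le R_Q$. It follows that $\mathcal T_P(\overline\Gamma)\le\beta$ and
$$R^*_{2L}(P,\beta)\le R_P(\overline\Gamma)\le\mathbb E_QR_Q(\widehat\Gamma)+5\tau+6\varepsilon+o(1).$$
Choose $N_*$ so that the last term is at most $\varepsilon$. ∎

### C.4 Consequences

**Proof of Corollary 3.4.** Run Algorithm 1 with $M=\lceil16L_N/\varepsilon^2\rceil$ and $\lceil9(d+m)M/\varepsilon^2\rceil$ observations per group. Theorem 3.1 gives validity. By Theorem 3.2 and Proposition 2.4(iii), the expected risk at any $Q\in\mathcal N_\varepsilon(P)$ is at most
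$$R^*_{4L_N}(Q,\beta)+2\varepsilon\le R^*_{2L_N}(P,\beta)+3\varepsilon.$$
Theorem 3.3 concludes. ∎

**Proof of Theorem 3.5.**

*Upper bound.* Partition the labels into $K'=\lceil K/w\rceil$ packs of size at most $w$. Let $P'$ be the distribution obtained by replacing $Y$ by its pack. Mapping a set to the packs that it meets shows that $R^*(P',\beta)\le R^*(P,\beta)$.

Fix $j<a_1<a_2<a$. Run Algorithm 1 for $P'$ with $M=\lceil(K')^{a_2}\rceil$, and output the union of the selected packs. By Theorem 3.1, this procedure is $(w\beta,\tau)$-valid for large $K$. Apply Proposition 2.4(i) with $L=(K')^{a_1}$, and Theorem 3.2 with $2L$. The expected risk is at most $R^*(P,\beta)+\Psi_j(\beta)+o(1)$, uniformly in $P$.

*Lower bound.* Let $r=\max\{\beta,2j\}$, which is an integer, and let $\theta=\beta/r$. Then $\Psi_j(\beta)=\theta(1-j/r)$.

Identify finitely many points of $\mathcal X$ with subsets of $[K]$, and define $P^\circ$ as follows. In every group, $X$ is a uniform $r$-subset with probability $\theta$, and $X=[K]$ otherwise. Given $(X,S)$, the label $Y$ is uniform on $X$.

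The classifier that outputs $X$ when $|X|=r$, and $\emptyset$ otherwise, is fair and has size $\beta$. By Proposition 2.4(iii),
$$R^*(Q,\beta)\le1-\theta+\varepsilon\qquad\text{for all }Q\in\mathcal N_\varepsilon(P^\circ).\tag{8}$$
Under $P^\circ$, the scores are exchangeable, $p_{(r+1)}\le1/K$, and $R_{\mathrm{top}\text{-}j}(P^\circ)=1-\theta j/r-o(1)$. Apply Proposition 2.4(ii) with size $w\beta$ and $t=w\log K$. For fixed $\varepsilon$,
$$2L_N(tr/K)^{j+1}=(K/w)^{a-j-1+o(1)}\to0,$$
so $R^*_{2L_N}(P^\circ,w\beta)\ge1-\theta j/r-o(1)$. Theorem 3.3 and (8) give $\liminf\mathcal E(K,N,w)\ge\Psi_j(\beta)-8\varepsilon$. Let $\varepsilon\to0$. ∎

## D Proofs of Section 4

**Proof of Theorem 4.1.** When the new point is drawn from $\mu_s$, the modified sample has the law of $\mathcal D_N$. Given its empirical measures, the new point has law $\widehat\mu_s$. The mean output law and the mean risk in group $s$ are therefore the expectations of their empirical counterparts. The empirical output laws coincide across groups and have size at most $\beta$. This proves the first claim.

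For the converse, use the priors of C.2. The quantity $\mathcal R(Q)=\mathbb E_QR_Q(\widehat\Gamma)$ is the mean of a fixed $[0,1]$-valued function of $N+1$ observations per group. By (P1)–(P3),
$$\sup_{Q\in\mathcal N_\varepsilon(P)}\mathcal R(Q)\ge\mathbf E_0\mathcal R(Q)-o(1)\ge\mathbf E_1\mathcal R(Q)-o(1).$$
The second part of Lemma A.1, applied to $\mathbb E_Q\widehat\Gamma$ under $Q$, gives $\mathcal R(Q)\ge R^*(Q,\beta)-\tau$.

It remains to bound $\mathbf E_1R^*(Q,\beta)$ from below. The map $\mu\mapsto R^*((\mu,p),\beta)$ is convex. Indeed, mixing feasible joint laws of $(X,A)$, with the same weights in every group, preserves both constraints.

Under $\mathbf P_1$, the number $J_s$ of points of $\Pi_s$ is Poisson with mean in $[n/\Lambda,L/2]$. So $1\le J_s\le L$ for all $s$, with probability $1-o(1)$. Condition on such values $J_s$ and on the weights $\lambda$. The locations are then i.i.d. with law $\mu_s$, and we may generate them by drawing $L$ points from $\mu_s$ and selecting $J_s$ of them without replacement.

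Given these $L$ points, the mean of $\bar\xi_s$ is their empirical measure. Jensen's inequality yields $\mathbf E_1R^*(Q,\beta)\ge\overline R_L(P,\beta)-o(1)$, which concludes the proof. ∎

**Proof of Theorem 4.2.**

*Upper bound.* By Theorem 4.1, it suffices to bound $\overline R_N(P,\beta)$. Let $\Gamma$ be fair for $P$, of size at most $\beta$. Draw $A_{s,i}$ from $\Gamma(\cdot|X_{s,i},s)$, and then a subset $B_{s,i}\subset A_{s,i}$ as in (3).

By fairness, the $B_{s,i}$ are i.i.d., and they take at most $(K+1)^j$ values. The total variation distance between their empirical laws in groups $s$ and 1 thus has mean at most $\sqrt{(K+1)^j/N}$. Choose permutations $\sigma_s$ of $[N]$, with $\sigma_1$ the identity, such that the fraction of indices with $B_{s,i}\ne B_{1,\sigma_s(i)}$ equals this distance.

Give the set $A_{1,\sigma_s(i)}$ to the point $X_{s,i}$, averaging over repeated points. This classifier is fair for $P_N$. Group 1 keeps its sets, and every correctly matched point of another group receives a superset of $B_{s,i}$. By (3), the expected empirical risk is at most
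$$R_P(\Gamma)+(1-\pi_1)\Psi_j(\beta)+\sqrt{(K+1)^j/N}.$$
The empirical size $\widehat\beta=N^{-1}\sum_i|A_{1,i}|$ has mean at most $\beta$ and variance at most $K\beta/N$. Outputting $\emptyset$ with probability $(1-\beta/\widehat\beta)_+$ restores the size constraint, at an expected cost of at most $\sqrt{K/(\beta N)}$. Both remainders vanish because $a>j\ge1$.

*Lower bound.* Take $P^\circ$, $r$ and $\theta$ from the proof of Theorem 3.5, and let $L=L_N=K^{a+o(1)}$. By Theorem 4.1 and (8), it suffices to prove that
$$1-\overline R_L(P^\circ,\beta)\le\theta-(1-\pi_1)\Psi_j(\beta)+o(1).\tag{9}$$
Draw $L$ points per group. Put $C_{s,i}=X_{s,i}$ if $|X_{s,i}|=r$, and $C_{s,i}=\emptyset$ otherwise. For nonempty $T\subset[m]$, call a tuple $(i_s)_{s\in T}$ *bad* if
$$\sum_{s\in T}|C_{s,i_s}|-\Big|\bigcup_{s\in T}C_{s,i_s}\Big|>(|T|-1)j.$$
Reveal the elements of these sets one at a time. There are at most $mr$ of them, and each repeats an earlier one with conditional probability at most $mr/(K-r)$. A given tuple is therefore bad with probability $O(K^{-(|T|-1)j-1})$. The expected number of bad tuples indexed by $T$ is at most
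$$L\cdot K^{(|T|-1)(a-j)-1+o(1)}.$$
This is $o(L)$ when $|T|=2$. It is $o(L)$ for every $T$ when $a<j+1/(m-1)$.

Represent an optimal fair classifier for the empirical distribution by a joint law of $(A,I_1,\dots,I_m)$, as in Section 4.1. Given the sample, each $I_s$ is uniform on $[L]$, so each tuple is selected with probability at most $1/L$. Hence, with probability $1-o(1)$, no selected pair is bad. If $a<j+1/(m-1)$, the same holds for all selected tuples.

Write $C_s=C_{s,I_s}$. We claim that on this event
$$\sum_s\pi_s|A\cap C_s|\le\pi_1|A|+j\sum_{s\ge2}\pi_s\mathbf 1\{C_s\ne\emptyset\}.\tag{10}$$

Suppose first that $\pi_1\ge1/2$. For $s\ge2$ we have $|A\cap C_s|\le|A\setminus C_1|+j\,\mathbf 1\{C_s\ne\emptyset\}$, and (10) follows from $1-\pi_1\le\pi_1$.

Suppose next that $a<j+1/(m-1)$. List the groups with $C_s\ne\emptyset$ as $s_1<s_2<\cdots$, and let $e_k=|C_{s_k}\cap\bigcup_{l<k}C_{s_l}|$. The first occurrences of the labels of $A$ contribute at most $\pi_1|A|$ to the left side of (10). The repetitions contribute at most $\sum_{k\ge2}\pi_{s_k}e_k$. No tuple is bad, so all partial sums $\sum_{l=2}^k(e_l-j)$ are nonpositive. The weights are nonincreasing, and summation by parts gives $\sum_{k\ge2}\pi_{s_k}(e_k-j)\le0$. This proves (10).

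Finally, $p(A|X_{s,I_s},s)\le|A\cap C_s|/r+|A|/K$ and $\mathbb P(C_s\ne\emptyset)=\theta$. The left side of (10) never exceeds $r$, so the exceptional event contributes $o(1)$. Taking expectations gives
$$1-\overline R_L(P^\circ,\beta)\le\frac{\pi_1\beta+(1-\pi_1)\theta j}{r}+o(1).$$
Since $\beta=\theta r$ and $\Psi_j(\beta)=\theta(1-j/r)$, this is (9). ∎
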